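\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sign}}

\title{$k$NN Attention Beyond Sampling:\\ Inverse-Polynomial Error in Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$k$NN attention estimates self-attention on $n$ tokens from a few retrieved keys per query. \citet{haris} analyzed it with $k=\sqrt n$, and \citet{zharkov} lowered this to $k=O(\varepsilon^{-2})$ for error $\varepsilon$. Both bounds take a fast search index for granted, and neither saves anything once $\varepsilon\le n^{-1/2}$. We remove both limitations whenever the product of the query and key norms is $O(\log n)$, with an arbitrary constant. In truly subquadratic time, and with no oracle, we reach entrywise relative error $n^{-a}$ for every $a<1$ in dimension $n^{o(1)}$, and for every constant $a$ in dimension $O(\log n)$. The main idea is to retrieve the keys whose scores a short sketch predicts badly, and to sum the others through a low-degree polynomial. The method extends to the attention gradients. For inputs of unrestricted norm, we also show that $O(\varepsilon^{-2}\log n)$ keys per value column suffice even when the index is only approximate.
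\end{abstract}

\section{Introduction}
A Transformer \citep{vaswani} compares each of $n$ queries with each of $n$ keys, so its cost grows quadratically with the context. How much of this cost can provably be avoided depends on the dimension $d$, the error $\varepsilon$, and a bound $R$ on the product of a query norm and a key norm.

Fast and accurate algorithms are known when $d$ or $R$ is small. \citet{almansong} obtain inverse-polynomial error in time $n^{1+o(1)}$ for $d=O(\log n)$ and $R=o(\log n)$. In fixed dimension, subquadratic time is possible with polylogarithmic dependence on $R$ and $1/\varepsilon$ \citep{gupta,huang}. Coresets for attention \citep{kochetkova,liberty} have size about $\sqrt d\,e^{R}/\varepsilon$, which exceeds $n$ once $R\ge\ln n$. Methods based on kernel density sampling pay a factor $\varepsilon^{-2}$ \citep{kdeformer}. In the other direction, \citet{almansong} and \citet{haverbeck} reduce approximate closest pair to attention with $d=c\log n$ and $R=\alpha\log n$. They conclude from SETH that for each $\rho>0$, some constants $c,\alpha$ rule out time $n^{2-\rho}$.\footnote{Recent preprints report that ETH, and hence SETH, is false; see the account of \citet{fischer}. The reductions are unaffected, and none of our results uses a hardness hypothesis.} This does not say what is possible once $c$ and $\alpha$ are fixed.

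Our starting point is \textit{$k$NN attention}, which asks an index for the $k$ keys of largest score. The main theorem of \citet{haris}, built on the lazy Gumbel sampler of \citet{mussmann17}, takes $k=\sqrt n$ and gives entrywise relative error $\varepsilon$. It runs in time $\Ot(dn^{3/2}\varepsilon^{-2})$ provided that the index answers in time about $k$. It assumes $\|V\|_\infty=O(\log n)$, and its variance calculation also needs nonnegative values and outputs bounded away from zero. The strongest successor we know is due to \citet{zharkov}. With an exact index on lifted keys, they retrieve $O(\varepsilon^{-2})$ keys for additive error. With indices on the original keys, they prove that $\Omega(\min\{n,\varepsilon^{-2}\})$ keys are necessary.

Three questions remain. What can be guaranteed when the search has to be paid for? Can retrieval help at accuracies beyond $n^{-1/2}$, where sampling reads every key? And, as \citet{zharkov} ask, do the guarantees survive an approximate index?

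\paragraph{Notation}
The inputs are $Q,K,V\in\mathbb R^{n\times d}$, and $q_i,k_j$ are the rows of $Q,K$. We write $P=\operatorname{softmax}(QK^T)$, taken row by row, and $O=PV$. Absolute values and the product $\circ$ act entrywise, and $\|\cdot\|$ is the Euclidean norm. We put $L=\ln n$, and $\Ot$ hides powers of $L$. Time counts operations on real numbers, including elementary functions, rounding and draws from standard distributions. We assume that $d\le n$ and that $n$ is large in terms of the fixed constants. Our target is
\begin{align}
|\widehat O_{ij}-O_{ij}|\le\varepsilon\,(P|V|)_{ij}\qquad\text{for all }(i,j)\in[n]\times[d].\label{eq:goal}
\end{align}
For $V\ge0$ this is the guarantee $|\widehat O_{ij}-O_{ij}|\le\varepsilon O_{ij}$ of \citet{haris}. For signed $V$ it implies additive error $\varepsilon\|V\|_\infty$. We use Taylor's theorem in the following form.

\begin{lemma}[Taylor Approximation on a Short Window]\label{lem:taylor}
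Let $\beta\in(0,1]$ and $A>0$. Put $t=\lceil\beta L\rceil$, $\eta=\beta e^{-2-A/\beta}$ and $\mathcal T(r)=\sum_{l<t}r^l/l!$. Then $\deg\mathcal T\le\beta L$, and $|\mathcal T(r)-e^r|\le n^{-A}e^r$ whenever $|r|\le\eta L$.
\end{lemma}
\begin{proof}
We have $|r|/t\le e^{-2-A/\beta}\le 1$. By the Lagrange remainder and $t!\ge(t/e)^t$, the relative error is at most $e^{|r|}|r|^t/t!\le(e^2|r|/t)^t\le e^{-At/\beta}\le n^{-A}$.
\end{proof}

\subsection{Our Contributions}
\subsubsection{High Accuracy without an Oracle}
Our main theorem accounts for all of the running time and assumes nothing about $V$.

\begin{theorem}\label{thm:main}
Suppose that $\max_i\|q_i\|\cdot\max_j\|k_j\|\le\alpha\ln n$ with $\alpha\ge2$, and let $\varepsilon=n^{-a}$ for a constant $a>0$. A randomized algorithm achieves \eqref{eq:goal} with probability at least $1-1/n$ in expected time $\Ot(d^2n^{2-\rho})$, where:
\begin{enumerate}
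\item[(a)] if $a<1/2$, then $\rho=\Omega_a(\alpha^{-1/3}/\log\alpha)$;
\item[(b)] if $a<1$, then $\rho=\alpha^{-O_a(1)}$;
\item[(c)] if $d\le c\ln n$ with $c\ge2$, then for every $a$,
\[
\rho=\Omega\!\left(\frac1{c^2\lambda^4\log^6(c\lambda)}\right),\qquad\text{where }\lambda=1+a+\ln\alpha .
\]
\end{enumerate}
The parameters $\alpha$ and $c$ may depend on $n$.
\end{theorem}

Parts (b) and (c) are the core of the paper. To our knowledge, no truly subquadratic algorithm was known for $a\ge1/2$ and arbitrary constants $\alpha,c$. Part (c) covers every fixed choice of the constants in the hardness theorems above, and its saving shrinks only polynomially in them. For $d=O(\log n)$ and arbitrary entries of size $\operatorname{polylog}(n)$, it gives inverse-polynomial error in time $n^{2-1/(\log\log n)^{4+o(1)}}$.

The algorithms for (b) and (c) answer queries one at a time after preprocessing, and they use no fast matrix multiplication. They read $\Ot(n^{1-\rho})$ keys per query and value column in expectation. The lower bound of \citet{zharkov} does not apply to them, since our inputs have bounded norms and we also multiply the query with vectors other than keys.

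Several ingredients are borrowed. Expanding a kernel around cluster centers goes back to \citet{greengard}, and correcting a low-rank estimate on a sparse set is the design of Scatterbrain \citep{scatterbrain}. \citet{svgear} spend their exact computation where a centroid estimate errs most. Estimating an integer and then interpolating on a window around the estimate is the idea behind the probabilistic polynomials of \citet{almanwilliams}. Discrepancy was used for kernel sums by \citet{ckw}, and was combined with polynomials and space partitions for streaming attention by \citet{streaming}. What we add is an index that lists \emph{all} badly predicted keys in sublinear time on worst-case inputs (Lemma~\ref{lem:index}), together with two ways of summing the remaining keys that avoid a factor $e^{R}$.

\subsubsection{Tolerating an Approximate Index}
Following \citet{mussmann17} and \citet{haris}, call an index \textit{$\Delta$-approximate} if it returns $k$ keys such that no omitted key outscores a returned key by more than $\Delta$. It may choose adversarially among such answers.

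\begin{theorem}\label{thm:oracle}
Let $Q,K,V$ be arbitrary and let $\varepsilon,\delta\in(0,1)$. One can achieve \eqref{eq:goal} with probability at least $1-\delta$ using $d+1$ indices in $\mathbb R^{d+1}$ that are $\Delta$-approximate, each queried once per row of $Q$ with
\[
k=O\!\left(e^{\Delta}\varepsilon^{-2}\log(nd/\delta)\right).
\]
\end{theorem}

For constant $\varepsilon,\delta,\Delta$, this replaces the $k=\sqrt n$ of \citet{haris} by $k=O(\log n)$ and drops the conditions on $V$. It is a short extension of the lifting used by \citet{zharkov}, and it answers their question for this notion of approximation. Its proof also leads to Theorem~\ref{thm:main}(a).

\subsubsection{An Accurate Backward Pass}
For a scalar loss, let $D^Q,D^K,D^V,D^O$ be its gradients with respect to $Q,K,V,O$. Let $\pi_j=\sum_iP_{ij}$. These column sums are at most $n$ and have average $1$.

\begin{theorem}\label{thm:grad}
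In each case of Theorem~\ref{thm:main}, suppose that the entries of $Q,K,V,D^O$ are at most $M$ in absolute value. In expected time $\Ot(d^3n^{2-\rho})$ one can compute estimates that, with probability at least $1-1/n$, satisfy for all $i,j,l$
\[
|\widehat D^V_{jl}-D^V_{jl}|\le\varepsilon M\pi_j,\qquad
|\widehat D^Q_{il}-D^Q_{il}|\le4\varepsilon dM^3,\qquad
|\widehat D^K_{jl}-D^K_{jl}|\le4\varepsilon dM^3\pi_j .
\]
\end{theorem}

For $d=O(\log n)$ and $M=\operatorname{polylog}(n)$, \citet{haris} bounds the errors in $D^V$ and $D^K$ by $\Ot(\varepsilon n)$, at a cost proportional to $\varepsilon^{-2}$. Case (c) makes all three errors inverse-polynomial under the same assumptions.

\section{$k$NN Attention on Residual Scores}\label{sec:residual}

\subsection{From Self-Attention to Exponential Sums}\label{sec:sums}
For $v\in\mathbb R^n$ and a query $q$, write $s_j=\ip{q}{k_j}$ and $F_v(q)=\sum_jv_je^{s_j}$.

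\begin{definition}
A number $\widehat F$ is an \textbf{$\varepsilon$-estimate} of $F_v(q)$ if $|\widehat F-F_v(q)|\le\varepsilon F_{|v|}(q)$.
\end{definition}

\begin{lemma}\label{lem:ratio}
Let $\varepsilon\le1$. If $\widehat F$ and $\widehat Z$ are $(\varepsilon/4)$-estimates of $F=F_v(q_i)$ and $Z=F_{\mathbf 1}(q_i)$, then $|\widehat F/\widehat Z-(Pv)_i|\le\varepsilon(P|v|)_i$.
\end{lemma}
\begin{proof}
We have $(Pv)_i=F/Z$, $|F|\le F_{|v|}(q_i)$ and $\widehat Z\ge3Z/4$. Therefore
\[
\left|\frac{\widehat F}{\widehat Z}-\frac FZ\right|
\le\frac{|\widehat F-F|}{\widehat Z}+\frac{|F|\,|\widehat Z-Z|}{Z\widehat Z}
\le\frac{2\varepsilon}{3}\cdot\frac{F_{|v|}(q_i)}Z.\qedhere
\]
\end{proof}

Apply this to each column of $V$. Theorem~\ref{thm:main} then follows from $d+1$ uses of the next statement and a union bound.

\begin{theorem}\label{thm:sums}
In each case of Theorem~\ref{thm:main}, given $v\in\mathbb R^n$, one can compute $(\varepsilon/4)$-estimates of all of $F_v(q_1),\dots,F_v(q_n)$ with probability at least $1-n^{-5}$, in expected time $\Ot(dn^{2-\rho})$.
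\end{theorem}

We prove cases (c), (b) and (a) in Sections~\ref{sec:c}, \ref{sec:b} and \ref{sec:a}. Throughout, $R=\alpha L$, and we rescale so that $s_j=R\ip{\bar q}{\bar k_j}$ with $\|\bar q\|,\|\bar k_j\|\le1$. When $\rho=O(1/L)$, direct evaluation already meets the time bound. We may therefore assume that $\alpha$ is polylogarithmic in cases (a) and (b), and that $c\lambda$ is polylogarithmic in case (c).

In cases (a) and (b) we first \textit{trim} $v\neq0$: we scale it to $\|v\|_\infty=1$ and delete the keys with $|v_j|<e^{-2R}n^{-2}$. Together they contribute at most $e^{-R}/n$ in absolute value, while $F_{|v|}(q)\ge e^{-R}$. So trimming adds at most $1/n$ to the relative error.

\subsection{Retrieving the Keys with Large Residuals}
We divide the keys into a few cells and predict one score per cell. The next lemma shows that few predictions are far off, and that all of those can be found without scanning the keys. It is an inner product search on the residuals $y_j-z_{C(j)}$.

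\begin{lemma}[Residual Index]\label{lem:index}
Fix $\gamma\in(0,1/4]$. Let $\theta\in(0,1]$, and let $y_1,\dots,y_n\in\mathbb R^D$ have norm at most $1$. In time $\Ot(nD)$ one can build a random index that partitions $[n]$ into at most $n^\gamma$ cells $C$ with centers $z_C$. Write $C(j)$ for the cell of $j$. For any fixed $x$ with $\|x\|\le1$, the index returns all the numbers $\ip{x}{z_C}$ and a set $S\subseteq[n]$ in time $\Ot(D+n^{2\gamma}+|S|)$, such that:
\begin{enumerate}
\item[(i)] $\mathbb E|S|=\Ot(n^{1-\gamma\theta^2/30})$;
\item[(ii)] with probability at least $1-n^{-10}$, every $j\notin S$ has $|\ip{x}{y_j-z_{C(j)}}|\le\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
As in \citet{neyshabur}, add a coordinate that makes each $y_j$ a unit vector, and extend $x$ by a zero. Let $m=\lfloor\gamma\log_2n\rfloor\ge\gamma L$ and $T=\lceil11\log_2n\rceil$. For $u=0,\dots,T$, draw independent standard Gaussian vectors $g_{u1},\dots,g_{um}$ and define
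\[
h_u(y)=\big(\sgn\ip{g_{ul}}{y}\big)_{l\le m},\qquad
z_u(y)=\frac{\sqrt{\pi/2}}{m}\sum_{l=1}^m\sgn(\ip{g_{ul}}{y})\,g_{ul}.
\]
This is the sign sketch of \citet{charikar}, decoded as in \citet{qjl}. The vector $z_u(y)$ depends on $y$ only through $h_u(y)$. The cells are the level sets of $h_0$, and their centers are the values of $z_0$. We return the keys on which some sketch disagrees with sketch $0$:
\[
S=\big\{j:\ |\ip{x}{z_u(y_j)-z_0(y_j)}|>2\theta/3\text{ for some }u\in[T]\big\}.
\]

\emph{Time.} For each $u\in[T]$, store the keys in a table addressed by $(h_0(y_j),h_u(y_j))$. It has $4^m\le n^{2\gamma}$ buckets. The test for $u$ has the same outcome on a whole bucket, and it takes $O(m)$ time once the products $\ip{x}{g_{ul}}$ are known. We test every bucket and list those that pass. Each key of $S$ is listed at most $T$ times.

\emph{One sketch.} Fix a unit vector $y$, and write $x=\sigma y+x^\perp$ with $\sigma=\ip xy$. For a standard Gaussian vector $g$, the variable $\sgn(\ip gy)\ip xg$ has the law of $\sigma|\omega|+\|x^\perp\|\,\omega'$, where $\omega,\omega'$ are independent standard normals. This expression has mean $\sigma\sqrt{2/\pi}$ and is $1$-Lipschitz in $(\omega,\omega')$. Hence $\ip x{z_u(y)}$ has mean $\sigma$ and is distributed as a $\sqrt{\pi/(2m)}$-Lipschitz function of $2m$ standard normals. Say that sketch $u$ \emph{errs} on $y$ if $|\ip x{z_u(y)}-\sigma|>\theta/3$. By Gaussian concentration, this has probability at most
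\[
2\exp\!\big(-m\theta^2/(9\pi)\big)\le p:=2n^{-\gamma\theta^2/30}.
\]

\emph{The two claims.} If $p>1/2$, we return $S=[n]$ instead, and both claims hold. Suppose that $p\le1/2$. A key enters $S$ only if one of the $T+1$ sketches errs on it, so $\mathbb E|S|\le(T+1)pn$. If $j\notin S$ and $|\ip x{y_j-z_0(y_j)}|>\theta$, the triangle inequality shows that all of the sketches $1,\dots,T$ err on $y_j$. By independence, this happens for some $j$ with probability at most $np^T\le n^{-10}$.
\end{proof}

For each cell we will choose a polynomial that is close to the exponential near the predicted score. Let $\Pi(j)$ be its value on key $j$. It may be very inaccurate on $S$, but those terms can be replaced exactly:
\begin{align}
\Big[\sum_jv_j\Pi(j)+\sum_{j\in S}v_j\big(e^{s_j}-\Pi(j)\big)\Big]-F_v(q)=\sum_{j\notin S}v_j\big(\Pi(j)-e^{s_j}\big).\label{eq:identity}
\end{align}
Algorithm~\ref{alg:residual} gives the outline. The next two subsections supply the polynomials and the summaries.

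\begin{algorithm}
\caption{Residual $k$NN estimate of $F_v(q)$}\label{alg:residual}
\begin{algorithmic}[1]
\State Build the residual index and a summary of each cell. \Comment{Once, for all queries}
\State Query the index to get a prediction for each cell and the set $S$.
\State Choose a polynomial for each cell from its prediction.
\State $\Sigma\gets\sum_jv_j\Pi(j)$, obtained from the summaries.
\State \Return $\Sigma+\sum_{j\in S}v_j(e^{s_j}-\Pi(j))$
\end{algorithmic}
\end{algorithm}

\subsection{Any Polynomial Accuracy via Interpolation}\label{sec:c}
In logarithmic dimension a cell can be summarized by its low-degree moments. Using Lemma~\ref{lem:taylor} alone would make $\theta$ exponentially small in $a$. To avoid this, we split off the leading binary digits of the vectors. Their inner products are integers, on which the exponential can be interpolated exactly.

\begin{proof}[Proof of Theorem~\ref{thm:sums}(c)]
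Let $\beta=1/(C_0\ln(c\lambda))$ for a large absolute constant $C_0$. Take $\mathcal T$ and $\eta$ from Lemma~\ref{lem:taylor} with $A=a+1$, and set
\[
b=\lceil\log_2(2\alpha/\eta)\rceil=O(\lambda/\beta),\qquad D=(b+1)d,\qquad\theta=\frac{\beta}{4c(b+1)^2}.
\]

\emph{Digits.} Round each coordinate of $\sqrt d\,\bar q$ toward zero to a multiple of $2^{-b}$, and call the result $\sqrt d\,\tilde q$. Then $\|\tilde q\|\le1$ and $\|\bar q-\tilde q\|\le2^{-b}$. Binary expansion gives
\[
\sqrt d\,\tilde q=\sum_{u=0}^b2^{-u}x^{(u)},
\]
where $x^{(0)}\in\mathbb Z^d$ is the integer part and $x^{(u)}\in\{0,\pm1\}^d$ for $u\ge1$. Every $x^{(u)}$ has norm at most $\sqrt d$. Define $\tilde k_j$ and $y_j^{(u)}$ from $\bar k_j$ in the same way, and let $Y_j=(y_j^{(0)},\dots,y_j^{(b)})\in\mathbb Z^D$.

For $0\le w\le2b$, let $X_w\in\mathbb Z^D$ have $u$-th block $x^{(w-u)}$, read as zero when $w-u\notin[0,b]$. Then $\|X_w\|,\|Y_j\|\le\sqrt D$, and
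\begin{align}
s_j=\sum_{w=0}^{2b}\frac{R}{2^wd}\ip{X_w}{Y_j}+r_j,\qquad
r_j=R\big(\ip{\bar q}{\bar k_j}-\ip{\tilde q}{\tilde k_j}\big).\label{eq:digits}
\end{align}
The remainder satisfies $|r_j|\le2R\,2^{-b}\le\eta L$. For a fixed query, it is a linear form in $(Y_j,\bar k_j)$.

\emph{Polynomials.} Build the index of Lemma~\ref{lem:index} on the vectors $Y_j/\sqrt D$, with $\gamma=1/4$. Query it with each $X_w/\sqrt D$, and let $S$ be the union of the $2b+1$ answers. Except with probability $(2b+1)n^{-10}$, the following holds for all $w$, all cells $C$ and all $j\in C\setminus S$: the integer $\ip{X_w}{Y_j}$ lies in a known interval $I_{w,C}$ of length $2\theta D$.

Let $p_{w,C}$ be a polynomial of degree at most $2\theta D$ that agrees with $z\mapsto\exp(Rz/(2^wd))$ at the integers of $I_{w,C}$. For $j\in C$, define
\[
\Pi(j)=\mathcal T(r_j)\prod_{w=0}^{2b}p_{w,C}\big(\ip{X_w}{Y_j}\big).
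\]
For $j\notin S$, equation \eqref{eq:digits} gives $\Pi(j)=\mathcal T(r_j)e^{s_j-r_j}$. Lemma~\ref{lem:taylor} then gives $|\Pi(j)-e^{s_j}|\le n^{-a-1}e^{s_j}$. By \eqref{eq:identity}, Algorithm~\ref{alg:residual} returns an $(\varepsilon/4)$-estimate. A union bound over the $n$ queries gives the stated probability.

\emph{Summaries.} On each cell, $\Pi$ is a polynomial in the $N=(b+2)d$ variables $(Y_j,\bar k_j)$. Its degree is at most
\[
\beta L+(2b+1)\cdot2\theta D\le\beta L+4(b+1)^2\theta cL=2\beta L=:g .
\]
The number of monomials of degree at most $g$ is at most
\[
\big(e(1+N/g)\big)^{g}=n^{O(\beta\ln(c\lambda/\beta))}\le n^{1/4},
\]
where we used $N/g=O(c\lambda/\beta^2)$ and took $C_0$ large. For each cell $C$ and each such monomial $\chi$, store $\sum_{j\in C}v_j\chi(Y_j,\bar k_j)$. This takes time $\Ot(n^{5/4})$.

\emph{Query time.} By Horner's rule, the polynomial of one cell can be expanded into monomials in time $\Ot(n^{1/4})$. So the stored moments give $\sum_jv_j\Pi(j)$ exactly in time $\Ot(n^{1/2})$. For $j\in S$, we evaluate $\Pi(j)$ in its product form in time $\Ot(1)$. The expected time per query is therefore $\Ot(n^{1-\rho})$, with
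\[
\rho=\frac{\theta^2}{120}=\Omega\!\left(\frac{\beta^6}{c^2\lambda^4}\right).\qedhere
\]
\end{proof}

\subsection{High Dimension via Balanced Subsets}\label{sec:b}
In high dimension there are too many monomials to store. However, a low-degree polynomial is still an inner product of feature vectors whose norms are far below $e^R$. A cell can then be summarized by a subset of its keys. We use the following consequence of the self-balancing walk of \citet{als}, proved in Appendix~\ref{app:halving}.

\begin{lemma}[Balanced Subsets]\label{lem:halving}
Let $(\psi_j)_{j\in G}$ be at most $n$ vectors of norm at most $1$, and let $H\le n$ be a power of two. Using $O(|G|^2)$ inner products among these vectors and $O(|G|^2)$ further operations, one can choose a random $G'\subseteq G$ with $|G'|\le|G|/H$ such that, for each fixed vector $u$, with probability at least $1-n^{-10}$,
\[
\Big|\sum_{j\in G}\ip u{\psi_j}-H\sum_{j\in G'}\ip u{\psi_j}\Big|\le30HL\,\|u\| .
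\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sums}(b)]
Let $\gamma=(1-a)/6$. Let $\beta=1/(C_a\ln\alpha)$, where $C_a$ depends only on $a$ and is large enough that
\begin{align}
\beta\le\gamma\qquad\text{and}\qquad\beta\ln(2e\alpha/\beta)\le\gamma .\label{eq:beta}
\end{align}
Take $\mathcal T,t,\eta$ from Lemma~\ref{lem:taylor} with $A=1$. Then $\eta\le\gamma$, and $\theta:=\eta/\alpha=\alpha^{-O_a(1)}$. Build the index of Lemma~\ref{lem:index} on the $\bar k_j$ with these $\gamma$ and $\theta$, and then trim $v$.

\emph{Polynomials.} For a query $q$, let $\mu_C$ be $R\ip{\bar q}{z_C}$ clipped to $[-R,R]$. Clipping cannot move it away from any score. So, except with probability $n^{-10}$,
\begin{align}
|s_j-\mu_{C(j)}|\le\eta L\qquad\text{for all }j\notin S.\label{eq:window}
\end{align}
For $j\in C$, define $\Pi(j)=e^{\mu_C}\mathcal T(s_j-\mu_C)$. Under \eqref{eq:window}, we have $|\Pi(j)-e^{s_j}|\le e^{s_j}/n$ for $j\notin S$.

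Write $\mathcal T(R\sigma-\mu_C)=\sum_{l<t}f_l\sigma^l$. Since $|\mu_C|\le R$ and $2R\ge\beta L$, condition \eqref{eq:beta} gives
\[
\sum_{l<t}|f_l|\le\sum_{l\le\beta L}\frac{(2R)^l}{l!}
\le\Big(\frac{2R}{\beta L}\Big)^{\beta L}\sum_{l\ge0}\frac{(\beta L)^l}{l!}
=\Big(\frac{2e\alpha}{\beta}\Big)^{\beta L}\le n^\gamma .
\]
Define the feature vectors $\phi_j=t^{-1/2}(\bar k_j^{\otimes l})_{l<t}$ and $u_C=t^{1/2}(f_l\,\bar q^{\otimes l})_{l<t}$. For every $j\in C$, including those in $S$,
\begin{align}
\Pi(j)=e^{\mu_C}\ip{u_C}{\phi_j},\qquad\|\phi_j\|\le1,\qquad\|u_C\|\le\sqrt t\,n^\gamma .\label{eq:features}
\end{align}
These vectors are never formed. We only need $\ip{\phi_j}{\phi_{j'}}=t^{-1}\sum_{l<t}\ip{\bar k_j}{\bar k_{j'}}^l$, which takes time $O(d+t)$.

\emph{Summaries.} Split each cell into $O(R)$ classes, within each of which the $|v_j|$ differ by a factor of at most $2$. Cut each class into blocks of exactly $B=\lceil n^{1-2\gamma}\rceil$ keys. Fewer than $B$ keys are left over per class, hence $\Ot(n^{1-\gamma})$ in total.

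Let $H$ be the power of two in $[n^\gamma,2n^\gamma)$. For each block $G$, put $\nu_G=\max_{j\in G}|v_j|$, and apply Lemma~\ref{lem:halving} to the vectors $\psi_j=(v_j/\nu_G)\phi_j$ to get a subset $G'$. None of this depends on the query. There are at most $n/B$ blocks, so it takes time $\Ot(dnB)=\Ot(dn^{2-2\gamma})$.

\emph{Queries.} We sum the leftover keys exactly. We also sum exactly each block with $|G\cap S|>B/2$, and such blocks hold at most $2|S|$ keys in total. For every other block we use
\begin{align}
H\sum_{j\in G'}v_j\Pi(j)+\sum_{j\in G\cap S}v_j\big(e^{s_j}-\Pi(j)\big).\label{eq:block}
\end{align}
This reads $\Ot(n^{1-\gamma}+|S|)$ keys. The expected time per query is $\Ot(dn^{1-\rho})$, with $\rho=\gamma\theta^2/30=\alpha^{-O_a(1)}$.

\emph{Error.} Condition on the index, and assume \eqref{eq:window}. The vectors $u_C$ are now fixed, and they are independent of the coins that choose the subsets. Consider a block $G\subseteq C$ estimated by \eqref{eq:block}. By Lemma~\ref{lem:halving} and \eqref{eq:features}, except with probability $n^{-10}$,
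\[
\Big|H\sum_{j\in G'}v_j\Pi(j)-\sum_{j\in G}v_j\Pi(j)\Big|\le\Ot(n^{2\gamma})\,\nu_Ge^{\mu_C}.
\]
At least $B/2$ keys of $G$ lie outside $S$, so \eqref{eq:window} gives
\[
W_G:=\sum_{j\in G}|v_j|e^{s_j}\ge\frac B2\cdot\frac{\nu_G}2\cdot e^{\mu_C}n^{-\eta}\ge\frac14n^{1-3\gamma}\nu_Ge^{\mu_C}.
\]
Combining these bounds with \eqref{eq:identity} restricted to $G$, the error of \eqref{eq:block} is at most $(\Ot(n^{5\gamma-1})+1/n)W_G$. Now sum over the blocks and add the trimming error. The relative error is $\Ot(n^{5\gamma-1})=\Ot(n^{-a-\gamma})\le\varepsilon/4$. A union bound over all blocks and queries completes the proof.
\end{proof}

\begin{remark}[The threshold $1/n$]
Let $\sigma_{ij}$ be the inner products of unit queries and keys, and let $t$ be a large constant. Exponential sums with $R\le1$ and relative error $o(1/n)$ determine $\sum_j(e^{\sigma_{ij}/t}-1)^t$ to within $o(1)$, by the binomial theorem. For random vectors in dimension $n^{3/t}$, this quantity is $o(1)$ with high probability unless row $i$ contains a planted pair of constant correlation. Extending Theorem~\ref{thm:sums}(b) to $a>1$ would thus solve the light bulb problem with an exponent below $2$ that does not depend on the correlation. The algorithms we know for that task use fast matrix multiplication \citep{valiant}.
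\end{remark}

\section{$k$NN Attention with an Approximate Index}

\subsection{Sampling via Poisson Arrivals}
Storing noise in an extra coordinate of each key is an idea of \citet{mussmann16} and \citet{zharkov}. We combine it with the point process view of Gumbel sampling \citep{maddison}. The resulting estimate is the same for every answer that contains a certain small set of keys, so the choices of the index cannot bias it.

Fix $v\ne0$ and delete the keys with $v_j=0$. Draw independent $\xi_j\sim\operatorname{Exp}(1)$, and lift the keys and the query to
\[
k'_j=\big(k_j,\ \ln(|v_j|/\xi_j)\big),\qquad q'=(q,1).
\]
Put $w_j=|v_j|e^{s_j}$, $W=\sum_jw_j=F_{|v|}(q)$ and $\tau_j=\xi_j/w_j$, so that $\ip{q'}{k'_j}=-\ln\tau_j$. Regard $\tau_j$ as the first arrival of a Poisson process of rate $w_j$, and continue these processes independently. Let $j_1,\dots,j_N$ be the labels of the first $N$ arrivals overall, and let $\tau^*$ be the time of the $N$-th. Define
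\[
\widehat F=\frac1{\tau^*}\sum_{l=1}^N\sgn(v_{j_l}),\qquad
J=\{j:\tau_j\le\tau^*\},\qquad J^+=\{j:\tau_j\le e^\Delta\tau^*\}.
\]

\begin{lemma}\label{lem:poisson}
Let $\varepsilon,\delta\in(0,1)$ and $N=\lceil C_1\varepsilon^{-2}\ln(2/\delta)\rceil$ for a large absolute constant $C_1$. With probability at least $1-\delta$, the number $\widehat F$ is an $\varepsilon$-estimate of $F_v(q)$ and $|J^+|\le4e^\Delta N$. Moreover, $\widehat F$ can be computed from any set $S\supseteq J$ in time $\Ot(d|S|+N)$.
\end{lemma}
\begin{proof}
The merged process has rate $W$, and its labels are independent with law $(w_j/W)_j$. So $W\tau^*$ is a sum of $N$ independent $\operatorname{Exp}(1)$ variables, and each $\sgn(v_{j_l})$ has mean $F_v(q)/W$. The number of arrivals up to time $2e^\Delta N/W$ is Poisson with mean $2e^\Delta N$. By Chernoff bounds, with probability at least $1-\delta$, this number is at most $4e^\Delta N$ and
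\[
\Big|\frac{W\tau^*}N-1\Big|\le\frac\varepsilon4,\qquad
\Big|\frac1N\sum_{l=1}^N\sgn(v_{j_l})-\frac{F_v(q)}W\Big|\le\frac\varepsilon4 .
\]
Taking the ratio as in Lemma~\ref{lem:ratio} gives $|\widehat F-F_v(q)|\le\varepsilon W$. Also $\tau^*\le2N/W$, which gives the bound on $|J^+|$.

If $S\supseteq J$, then the first $N$ arrivals among the processes of $S$ are the first $N$ overall. We compute $\tau_j$ for $j\in S$, and generate later arrivals on demand with a heap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Index the lifted keys for $v=\mathbf 1$ and for each nonzero column of $V$. Use Lemma~\ref{lem:poisson} with error $\varepsilon/4$ and failure probability $\delta/(n(d+1))$. Request $k=\lfloor4e^\Delta N\rfloor+1$ keys, or read all keys if there are fewer.

When $|J^+|<k$, an answer $S$ of size $k$ contains some $j'$ with $\tau_{j'}>e^\Delta\tau^*$. Every $j\notin S$ then has $\tau_j\ge e^{-\Delta}\tau_{j'}>\tau^*$. Thus $S\supseteq J$, and Lemma~\ref{lem:ratio} with a union bound finishes the proof.
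\end{proof}

\begin{remark}[One index]
For $v=\mathbf 1$, the labels $j_l$ are independent samples from the softmax distribution. The average of the corresponding rows of $V$ has mean squared error at most $\max_j\|V_{j,:}\|^2/N$. Hence one $\Delta$-approximate index and $O(e^\Delta\varepsilon^{-2})$ keys give the additive, constant-probability guarantee of \citet{zharkov}.
\end{remark}

\subsection{Paying for the Search}\label{sec:a}
When all queries are known in advance, the index can be replaced by the following algorithm.

\begin{lemma}[Offline Nearest Neighbors, \citealp{acw}]\label{lem:acw}
Given $B$ red and $B$ blue points with $O(\log B)$-bit coordinates in dimension $D\le B^{O(1)}$, and $\zeta\in(0,1/2]$, a randomized algorithm finds a $(1+\zeta)$-approximate Euclidean nearest blue neighbor of every red point in time $\Ot(D\,B^{2-\Omega(\zeta^{1/3}/\log(1/\zeta))})$.\footnote{Their statement assumes $\zeta\gg(\log\log B)^6/\log^3B$. Below that range, exhaustive search meets the bound given here.}
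\end{lemma}

Repeating it $O(L)$ times and keeping the best answers makes its failure probability at most $n^{-10}$.

\begin{proof}[Proof of Theorem~\ref{thm:sums}(a)]
Let $\gamma=(1-2a)/3$, $\Delta=\gamma L$ and $B=\lfloor n^\gamma\rfloor$. Trim $v$, and use Lemma~\ref{lem:poisson} with error $\varepsilon/8$ and failure probability $n^{-10}$. Then $N=\Ot(n^{2a})$ and $|J^+|=\Ot(n^{2a+\gamma})$. It remains to find a superset of $J$ for each query.

Except with probability $2n^{-10}$, all $|\ln\xi_j|$ are at most $11L$. The lifted coordinates $\ell_j=\ln(|v_j|/\xi_j)$ then satisfy $|\ell_j|\le2R+13L\le9R$. So
\[
\ip{q'}{k'_j}=R\,\big\langle(\bar q,1),(\bar k_j,\ell_j/R)\big\rangle
\]
is $R$ times an inner product of vectors of norm $O(1)$. Pad these keys to a common norm $O(1)$ with one more coordinate, and round all coordinates to $O(L)$ bits. Squared distances are $O(1)$, so a $(1+\zeta)$-approximate nearest neighbor maximizes the lifted score to within $O(\zeta R)$. This is at most $\Delta$ for some $\zeta=\Theta(\gamma/\alpha)$.

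Randomly permute $[n]$ and cut it into blocks of size $B$, ignoring deleted keys. Cut the queries into blocks of size $B$ as well, and apply Lemma~\ref{lem:acw} to each pair of blocks. Every query receives one key from each nonempty key block. The time is
\[
\Ot\big((n/B)^2\,d\,B^{2-\Omega(\zeta^{1/3}/\log(1/\zeta))}\big)=\Ot\big(dn^{2-\Omega_a(\alpha^{-1/3}/\log\alpha)}\big).
\]

Fix a query and $j\in J$. The probability that another member of $J^+$ shares the block of $j$ is at most $|J^+|B/n=\Ot(n^{-\gamma})\le1/2$. If none does, then $j$ outscores the rest of its block by more than $\Delta$, and it must be returned. Repeat with $\lceil10\log_2n\rceil$ independent permutations, and let $S$ be the union of the answers. A given $j\in J$ is never alone in this sense with probability at most $n^{-10}$. A union bound over all queries, keys and calls leaves total failure probability at most $n^{-5}$.

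Finally, $|S|=\Ot(n^{1-\gamma})$ and $2a\le1-\gamma$, so computing the estimates takes time $\Ot(dn^{2-\gamma})$. Their relative error, including trimming, is at most $\varepsilon/8+1/n\le\varepsilon/4$.
\end{proof}

\section{Estimating the Gradients}
The backward pass needs products with $P^T$ as well as $P$. Theorem~\ref{thm:sums} provides both, because its hypothesis is symmetric in $Q$ and $K$ and it allows arbitrary weights.

\begin{lemma}\label{lem:transpose}
In each case of Theorem~\ref{thm:main}, one can estimate $Pv$ to within $\varepsilon P|v|$ and $P^Tv$ to within $\varepsilon P^T|v|$, entrywise. This takes expected time $\Ot(dn^{2-\rho})$ and fails with probability $O(n^{-5})$.
\end{lemma}
\begin{proof}
The first claim is Lemma~\ref{lem:ratio} with Theorem~\ref{thm:sums}. For the second, let $Z_i=F_{\mathbf 1}(q_i)$, so that
\[
(P^Tv)_j=\sum_i(v_i/Z_i)\,e^{\ip{k_j}{q_i}}.
\]
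Compute $(\varepsilon/4)$-estimates $\widehat Z_i$. Then apply Theorem~\ref{thm:sums} with fresh randomness, with queries and keys exchanged, and with weights $v_i/\widehat Z_i$. We have $|v_i/\widehat Z_i-v_i/Z_i|\le(\varepsilon/3)|v_i|/Z_i$ and $|v_i|/\widehat Z_i\le(4/3)|v_i|/Z_i$. So each of the two steps contributes error at most $(\varepsilon/3)(P^T|v|)_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Let $h_i=\ip{D^O_{i,:}}{O_{i,:}}$. By the chain rule, the derivative of the loss in the score $\ip{q_i}{k_j}$ is $P_{ij}(\ip{D^O_{i,:}}{V_{j,:}}-h_i)$; see \citet[Appendix D]{haris}. It follows that
\begin{align*}
D^V_{jl}&=(P^TD^O_{:,l})_j,\\
D^Q_{il}&=\sum_{r=1}^dD^O_{ir}\big(P(V_{:,r}\circ K_{:,l})\big)_i-h_i\,(PK_{:,l})_i,\\
D^K_{jl}&=\sum_{r=1}^dV_{jr}\big(P^T(D^O_{:,r}\circ Q_{:,l})\big)_j-\big(P^T(h\circ Q_{:,l})\big)_j .
\end{align*}
First estimate $O$ by Lemma~\ref{lem:transpose}, and set $\widehat h_i=\ip{D^O_{i,:}}{\widehat O_{i,:}}$. Then $|\widehat h_i-h_i|\le\varepsilon dM^2$ and $|\widehat h_i|\le2dM^2$. Next evaluate the $O(d^2)$ products above by the same lemma, with fresh randomness and with $\widehat h$ in place of $h$.

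The bound for $D^V$ is immediate. In $D^Q_{il}$, the sum over $r$ contributes error at most $\varepsilon dM^3$. Replacing $h$ by $\widehat h$ contributes at most $\varepsilon dM^3$, and estimating the last product contributes at most $2\varepsilon dM^3$. For $D^K_{jl}$ the same three bounds hold with an extra factor $\pi_j$. The total failure probability is $O(d^2n^{-5})\le1/n$.
\end{proof}

\section{Conclusion}
Retrieving keys by their residual scores takes $k$NN attention past the accuracy that sampling allows. When the norm product is $O(\log n)$, it gives truly subquadratic forward and backward passes with no oracle. The error can be $n^{-a}$ for any $a<1$ in dimension $n^{o(1)}$, and any inverse polynomial in dimension $O(\log n)$.

These results are asymptotic. The savings $\rho$ that we prove are small, and we make no claim of a practical speedup. Two questions seem natural next: whether algebraic methods can pass error $1/n$ in high dimension, and whether the dependence on $\alpha$ in case (b) can match that of case (a).

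\appendix
\section{Proof of Lemma \ref{lem:halving}}\label{app:halving}
The walk below is that of \citet{als}. We include its analysis because we need it for an arbitrary test vector.

\begin{proof}
Let $\Gamma=30L$, number the vectors $\psi_1,\dots,\psi_{|G|}$, and set $w_0=0$. At step $i$, abort if $|\ip{w_{i-1}}{\psi_i}|>\Gamma$. Otherwise draw a sign $\chi_i\in\{\pm1\}$ with mean $-\ip{w_{i-1}}{\psi_i}/\Gamma$, and put $w_i=w_{i-1}+\chi_i\psi_i$. This uses only inner products among the $\psi_j$.

Let $A_i$ be the event that the first $i$ steps do not abort. It is determined by $\chi_1,\dots,\chi_{i-1}$. We claim that for every vector $u$,
\begin{align}
\mathbb E\big[e^{\ip u{w_i}}\mathbf 1_{A_i}\big]\le e^{\Gamma\|u\|^2/2}.\label{eq:mgf}
\end{align}
This is clear for $i=0$. For the inductive step, let $\kappa=\ip u{\psi_i}$ and $u'=u-\kappa\psi_i/\Gamma$. On $A_i$, Hoeffding's lemma gives
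\[
\mathbb E\big[e^{\ip u{w_i}}\mid\chi_1,\dots,\chi_{i-1}\big]\le\exp\big(\ip{u'}{w_{i-1}}+\kappa^2/2\big).
\]
Moreover,
\[
\Gamma\|u'\|^2=\Gamma\|u\|^2-2\kappa^2+\kappa^2\|\psi_i\|^2/\Gamma\le\Gamma\|u\|^2-\kappa^2 .
\]
Since $A_i\subseteq A_{i-1}$, the inductive hypothesis for $u'$ proves \eqref{eq:mgf}.

Apply \eqref{eq:mgf} to $\pm u/\|u\|$. Markov's inequality gives
\[
\Pr\big[A_i\text{ and }|\ip u{w_i}|>\Gamma\|u\|\big]\le2e^{-\Gamma/2}=2n^{-15}.
\]
With $u=\psi_{i+1}$, this also bounds the probability of aborting at step $i+1$. So, except with probability $2(n+1)n^{-15}$, the walk finishes and its endpoint $w$ satisfies $|\ip uw|\le\Gamma\|u\|$.

Let $G_0=G$. For $l=0,\dots,\log_2H-1$, run the walk on $G_l$ with fresh coins, call its endpoint $w^{(l)}$, and let $G_{l+1}$ be the smaller sign class. Let $G'$ be the last set, or the empty set if some walk aborts. Each round at least halves the set, which gives the size bound and the total cost $O(|G|^2)$. Each round also satisfies
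\[
2^{l+1}\sum_{j\in G_{l+1}}\psi_j-2^l\sum_{j\in G_l}\psi_j=\pm2^lw^{(l)}.
\]
Summing over $l$, the error in direction $u$ is at most $H\Gamma\|u\|$, except with probability $2(n+1)n^{-15}\log_2H\le n^{-10}$.
\end{proof}

\end{document}
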